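\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem*{theoremA}{Theorem A}
\newtheorem*{theoremB}{Theorem B}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\ex}{ex}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\begin{center}
{\LARGE A Sharp Integral Test for the Desingularization\\[4pt]
of Sweeping Processes with Convex Graph}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\noindent\textbf{Abstract.} Daniilidis and Tapia-Garc\'ia \cite{DT} characterized the desingularization of a smooth sweeping process by a bound $\sigma(t_2)-\sigma(t_1)$ on the length of its orbits between any two times. We determine when a bound $\omega(r)$ on the length travelled in the last $r$ units of time is enough. We consider processes in $\R^n$, $n\geq2$, with closed convex graph and bounded values, and moduli $\omega$ with $\omega(r)/r$ nonincreasing. For every terminal set, the answer is a necessary and sufficient integral test. Whenever it fails, we construct a counterexample from the sublevel sets of a $\mathcal C^1$ convex function. The same test decides which growth conditions force a convex function with a given compact set of minimizers to satisfy the K\L-inequality. For a unique minimizer $0$, the growth $f(x)-f(0)\geq\exp(-\|x\|^{-\alpha})$ does so if and only if $\alpha<\frac{n+1}{n-1}$. The known sufficient condition gives $\alpha<1$. We show that this known condition is optimal when the minimizers form a ball of dimension at least three.

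\tableofcontents

\section{Introduction}

A multivalued map $S:\R\rightrightarrows\R^n$ generates the sweeping process $-\dot\gamma(t)\in N_{S(t)}(\gamma(t))$ of Moreau \cite{M}. To \emph{desingularize} $S$ at a critical value is to find a change of time after which its coderivative is bounded. For the sublevel sets of a function, this is the Kurdyka--\L ojasiewicz (K\L) inequality \cite{K}. Maps with closed bounded definable graph can always be desingularized \cite{DD}. For smooth maps, under some regularity assumptions, \cite[Theorem~A]{DT} shows that the oriented modulus of the coderivative can be desingularized exactly when the oriented talweg is integrable, and also exactly when some continuous increasing function $\sigma$ satisfies
\begin{equation}\label{eq:two}
\ell(\gamma)\leq\sigma(t_2)-\sigma(t_1)\qquad\text{for every orbit $\gamma$ on every interval }[t_1,t_2]
\end{equation}
near the critical value. Here $\ell$ denotes length. By \cite[Theorem~B]{DT}, a further equivalent condition is that the piecewise catching-up sequences have uniformly bounded length.

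We ask how far \eqref{eq:two} can be weakened. If it is imposed only on intervals with one endpoint at the critical value, it becomes a rate of convergence: orbits travel at most $\omega(r)$ within time $r$ of that value. Which rates $\omega$ still force a desingularization?

Some structure is needed for this question, because a change of time can improve the rate at will without altering the integral of the talweg. We assume that the graph of $S$ is convex. This covers the sublevel sets of convex functions, for which the following result of Bolte, Daniilidis, Ley and Mazet is available \cite[Section~4.2]{BDLM}. We quote it in finite dimensions.

\begin{theorem}[growth condition of \cite{BDLM}]\label{thm:BDLM}
Let $f:\R^n\to\R\cup\{+\infty\}$ be lower semicontinuous and convex, with minimum value $0$ attained on a compact set $C$. Suppose that $d(x,C)\leq\omega(f(x))$ whenever $f(x)$ is small, where $\omega$ is continuous and increasing and
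\begin{equation}\label{eq:dini}
\int_0^1\frac{\omega(r)}{r}\,dr<\infty .
\end{equation}
Then $f$ satisfies the K\L-inequality.
\end{theorem}

Some condition is necessary, as a planar example shows \cite[Section~4.3]{BDLM}. For moduli of moderate behaviour, such as powers, growth conditions and K\L-inequalities are equivalent \cite{BNPS}. To our knowledge, it was not known whether \eqref{eq:dini} is optimal in any fixed dimension $n\ge2$. For $n\geq2$ and moduli with $\omega(r)/r$ nonincreasing, we prove the following.

\begin{itemize}
\item The exact condition is
\[
\int_0^1\frac{\omega(r)}{r}\,\min\Big\{1,\frac{\kappa_C(\omega(r))}{\log(e/r)}\Big\}^{\frac{2}{n+1}}dr<\infty ,
\]
where $C$ is the compact terminal set and $\kappa_C(\delta)$ counts caps of depth $\delta$ around $C$ (Theorem~A). For every pair $(C,\omega)$ that fails this test, we construct a $\mathcal C^1$ convex function whose orbits converge at rate $\omega$ and which admits no desingularization.

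\item We find the largest length of a piecewise catching-up sequence with $N$ steps through decreasing convex sets that contain $C$ and lie within distance $\delta$ of it (Theorem~B). The upper and lower bounds agree up to a factor depending only on $n$.

\item We evaluate the test for polytopes and balls (Corollary~\ref{cor}). Condition \eqref{eq:dini} can be weakened if $C$ is a polytope or has dimension at most two. It cannot be weakened if $C$ is a ball of dimension at least three.
\end{itemize}

Several tools are borrowed. Packing and covering by Macbeath regions come from \cite{Mac,ELR,BL}, and such regions are counted at a prescribed depth in \cite{AFM}. Passing to a parallel body, as in Lemma~\ref{lem:caps}, is a device from polytope approximation \cite{Du}. The idea of removing many small caps in turn, and then building a convex function by Minkowski interpolation, is that of \cite[Section~4.3]{BDLM}, which draws on work of Torralba; see also \cite{BP}. Our interpolation averages the whole chain of sets at once. This keeps the levels in geometric progression, which is what makes the examples sharp.

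Section~\ref{sec:prelim} contains the definitions, Section~\ref{sec:main} the statements and Section~\ref{sec:proofs} the proofs.

\section{Notation and Preliminaries}\label{sec:prelim}

Throughout, $n\geq2$, $B$ is the closed Euclidean unit ball, and $C\subset\R^n$ is nonempty, compact and convex. The support function of a compact convex set $K$ is $H_K(u)=\max_{x\in K}\ip{u}{x}$. For two such sets, the excess and the Hausdorff distance are
\[
\ex(K,K')=\max_{x\in K}d(x,K')=\max_{\|u\|\leq1}(H_K-H_{K'})(u),\qquad
\dist(K,K')=\max_{\|u\|\le1}|H_K-H_{K'}|(u).
\]
We write $X\lesssim Y$ if $X\le cY$, and $X\asymp Y$ if also $Y\lesssim X$. Unless stated otherwise, $c$ depends only on~$n$.

\subsection{Sweeping processes with convex graph}

\begin{definition}[convex-graph process]
A \emph{convex-graph process with terminal set} $C$ is a map $S:\R\rightrightarrows\R^n$ with closed convex graph $\mathcal S$ and bounded values, whose domain is a nontrivial interval with maximum $0$, and such that $S(0)=C$. An \emph{orbit} is a locally absolutely continuous curve with $\gamma(t)\in S(t)$ for all $t$ and $-\dot\gamma(t)\in N_{S(t)}(\gamma(t))$ for almost all $t$.
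\end{definition}

Let $\mathcal F(C)$ be the class of lower semicontinuous convex functions $f:\R^n\to[0,+\infty]$ with $[f=0]=C$. Each $f\in\mathcal F(C)$ gives the convex-graph process $S_f(t)=[f\leq-t]$.

We measure time backwards from $0$ and put
\[
K(r)=S(-r),\qquad h(r,u)=H_{K(r)}(u).
\]
Convexity of $\mathcal S$ makes $h(\cdot,u)$ concave. Hence $S$ is locally Lipschitz in the interior of its domain. By Moreau's theorem for Lipschitz convex-valued maps \cite{M}, if $-r$ is an interior time, then each point of $K(r)$ starts a unique orbit on $[-r,0)$.

A curve is \emph{self-contracted} if $\|\gamma(t_2)-\gamma(t_3)\|\leq\|\gamma(t_1)-\gamma(t_3)\|$ whenever $t_1\leq t_2\leq t_3$. We shall use the fact that, for some constant $\beta_n\geq1$, every self-contracted curve in $\R^n$ satisfies
\begin{equation}\label{eq:self}
\ell(\gamma)\leq\beta_n\operatorname{diam}(\gamma);
\end{equation}
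see \cite{DDDL} and the earlier work \cite{MP}.

\subsection{Oriented talweg and desingularization}

The oriented modulus and the oriented talweg of \cite{DT} are
\[
\|D^*S(t,x)|^+=\sup\{a^+:(a,u)\in N_{\mathcal S}(t,x),\ \|u\|\leq1\},\qquad
\varphi^\uparrow(t)=\sup_{x\in S(t)}\|D^*S(t,x)|^+ .
\]
We abbreviate $\tau(r)=\varphi^\uparrow(-r)$.

We call $S$ \emph{desingularizable} if, for some $\rho,b>0$, there is an increasing homeomorphism $\Psi:[-\rho,0]\to[-b,0]$, of class $\mathcal C^1$ with $\Psi'>0$ on $(-\rho,0)$, such that $\|D^*(S\circ\Psi)(s,x)|^+\leq1$ for all $s\in(-\rho,0)$ and $x\in S(\Psi(s))$.

A function $f\in\mathcal F(C)$ satisfies the \emph{K\L-inequality} if, for some $\rho>0$, there is a continuous function $\psi$ on $[0,\rho]$, of class $\mathcal C^1$ with $\psi'>0$ on $(0,\rho)$, such that $\psi'(f(x))\|p\|\geq1$ whenever $0<f(x)<\rho$ and $p\in\partial f(x)$.

The next lemma is the convex-graph form of equivalences from \cite{BDLM,DT}.

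\begin{lemma}[dyadic form of the talweg integral]\label{lem:talweg}
Let $S$ be a convex-graph process, let $-\rho$ be interior to its domain, and put $E(r)=\ex(K(r),K(r/2))$. Then
\begin{equation}\label{eq:dyadic}
\sum_{j\geq0}E(2^{-j}\rho)\ \leq\ \int_0^\rho\tau(r)\,dr\ \leq\ 2\sum_{j\geq1}E(2^{-j}\rho).
\end{equation}
The process is desingularizable if and only if $\tau$ is integrable near $0$. For $S=S_f$ this is also equivalent to the K\L-inequality for $f$.
\end{lemma}

\begin{proof}
Since $\mathcal S$ is convex,
\begin{equation}\label{eq:normal}
(a,u)\in N_{\mathcal S}(-r,x)\iff h(r',u)\leq\ip{u}{x}+a(r'-r)\quad\text{whenever }K(r')\neq\emptyset.
\end{equation}
This says that $x$ maximizes $\ip{u}{\cdot}$ on $K(r)$ and that $a$ is a supergradient of $h(\cdot,u)$ at $r$. So $\tau(r)$ is the supremum, over $\|u\|\le1$, of the left derivatives of $h(\cdot,u)$ at $r$. By concavity, $\tau$ is finite and nonincreasing on $(0,\rho]$, and
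\[
\tfrac r2\,\tau(r)\leq E(r)\leq\int_{r/2}^r\tau .
\]
Summing over dyadic values of $r$ gives \eqref{eq:dyadic}.

A change of time $\Psi$ turns a normal $(a,u)$ into $(a\Psi',u)$. It therefore desingularizes $S$ exactly when $\varphi^\uparrow\leq(\Psi^{-1})'$. For $S_f$, the normals at $(-r,x)$ with $a>0$ are the positive multiples of the vectors $(1,p)$ with $f(x)=r$ and $p\in\partial f(x)$. So the K\L-inequality reads $\tau\leq\psi'$. Both properties thus ask for a positive, continuous, integrable majorant of $\tau$ near $0$. If $\tau$ is integrable, then $1+\frac2r\int_{r/2}^r\tau$ is one, since it lies between $\tau(r)$ and $1+\tau(r/2)$.
\end{proof}

\subsection{Macbeath regions and the cap number}

Given $\delta>0$, set
\[
Q=C+2\delta B,\qquad W=\{x:\ \delta/2\leq d(x,C)\leq\delta\},\qquad M(x)=\{v:\ x+v\in Q,\ x-v\in Q\}.
\]
For $x\in\operatorname{int}Q$, the set $x+M(x)$ is the \emph{Macbeath region} of $Q$ at $x$. The set $M(x)$ is the unit ball of a norm, denoted by $\|\cdot\|_x$. Note that $\delta B\subset M(x)$ for $x\in W$.

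\begin{definition}[cap number]
The \emph{cap number} of $C$ at scale $\delta$ is
\[
\kappa_C(\delta)=\int_W\frac{dx}{\vol M(x)} .
\]
\end{definition}

Up to constants, this is the number of disjoint shrunken Macbeath regions centred in $W$ (Lemma~\ref{lem:net}). In particular $\kappa_C(\delta)\gtrsim1$.

\section{The rates that force a desingularization}\label{sec:main}

\subsection{Assumptions, setting}

A \emph{modulus} is a continuous nondecreasing function $\omega:[0,1]\to[0,\infty)$ which vanishes exactly at $0$ and for which $\omega(r)/r$ is nonincreasing. We consider two assumptions on a convex-graph process with terminal set $C$.

\begin{enumerate}
\item[(T)] \emph{Tail control.} For all small $r>0$, every orbit on $[-r,0)$ has length at most $\omega(r)$.
\item[(G)] \emph{Growth.} For all small $r>0$, $K(r)\subset C+\omega(r)B$.
\end{enumerate}

For $S_f$, assumption (G) says that $d(x,C)\leq\omega(f(x))$ whenever $f(x)$ is small. In this case $r\mapsto\ex(K(r),C)$ is concave, so the restriction on $\omega(r)/r$ is natural. Assumption (T) implies (G), because an orbit of finite length converges, and its limit lies in $C$ since the graph is closed. We set
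\[
I_C(\omega)=\int_0^1\frac{\omega(r)}{r}\,\min\Big\{1,\frac{\kappa_C(\omega(r))}{\log(e/r)}\Big\}^{\frac{2}{n+1}}dr .
\]

\subsection{Theorem A (the integral test)}

\begin{theoremA}
Let $n\geq2$, let $C\subset\R^n$ be nonempty, compact and convex, and let $\omega$ be a modulus. The following are equivalent.
\begin{enumerate}
\item[a)] \textbf{(Integral test)} $I_C(\omega)<\infty$.
\item[b)] \textbf{(Tail control suffices)} Every convex-graph process with terminal set $C$ that satisfies \textup{(T)} is desingularizable.
\item[c)] \textbf{(Growth suffices)} Every $f\in\mathcal F(C)$ for which $S_f$ satisfies \textup{(G)} satisfies the K\L-inequality.
\item[d)] \textbf{(No smooth counterexample)} Every $f\in\mathcal F(C)\cap\mathcal C^1(\R^n)$ for which $S_f$ satisfies \textup{(T)} satisfies the K\L-inequality.
\end{enumerate}
Moreover,
\begin{equation}\label{eq:quant}
\sup_f\int_0^1\tau(r)\,dr\ \asymp\ I_C(\omega),
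\end{equation}
where the supremum runs over all $f\in\mathcal F(C)$ with $d(x,C)\leq\omega(f(x))$ on $[f\leq1]$.
\end{theoremA}

\begin{remark}[the examples in the setting of \cite{DT}]
In \cite{DT} the critical value is the left endpoint of the time interval. Our examples can be put in that form. Let $I_C(\omega)=\infty$, let $f$ violate d), and consider the level-set map $t\mapsto[f=t]$. It has bounded values, and its graph is a closed connected $\mathcal C^1$ hypersurface. For $t>0$ its orbits solve $\dot\gamma=\nabla f(\gamma)/\|\nabla f(\gamma)\|^2$, so they exist by Peano's theorem. Its oriented talweg is the finite function $\tau$, and its values are boundaries of continuously moving convex bodies. Thus assumptions (A1)--(A3) of \cite{DT} hold at $a=0$.

The orbits of this map are orbits of $S_f$ run backwards. Hence $\ell(\gamma)\leq\omega(t_2)$ for every orbit on $[t_1,t_2]$ with $t_2$ small. Nevertheless the talweg is not integrable, so every one of the equivalent assertions in \cite[Theorems~A and~B]{DT} fails.
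\end{remark}

\subsection{Theorem B (the longest piecewise catching-up sequences)}

For $\delta\ge0$ and an integer $N\geq1$, let
\[
\Lambda_C(\delta,N)=\sup\Big\{\sum_{j=1}^N\dist(K_{j-1},K_j):\ C+\delta B\supset K_0\supset K_1\supset\dots\supset K_N\supset C\Big\},
\]
where the $K_j$ are compact and convex. We call the sum the \emph{length} of the chain. A piecewise catching-up sequence in the sense of \cite{DT} projects a point of $K_{j-1}$ onto $K_j$, and may restart anywhere in $K_j$ at no cost. So $\Lambda_C(\delta,N)$ is also the supremum of the lengths of such sequences with $N$ steps.

\begin{theoremB}
Let $n\geq2$. For every nonempty compact convex set $C\subset\R^n$, every $\delta>0$ and every $N\geq1$,
\[
\Lambda_C(\delta,N)\ \asymp\ \delta N\min\Big\{1,\frac{\kappa_C(\delta)}{N}\Big\}^{\frac2{n+1}},
\]
with constants depending only on $n$.
\end{theoremB}

\subsection{Explicit forms of the test}

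The following orders of magnitude are familiar from the theory of cap coverings (compare \cite{BL,AFM}). We include a proof because $C$ may have empty interior.

\begin{proposition}[size of the cap number]\label{prop:kappa}
Let $k=\dim C$. As $\delta\to0$, with constants depending on $C$:
\begin{enumerate}
\item[(i)] if $C$ is a polytope, then $\kappa_C(\delta)\asymp(\log\frac1\delta)^{\mu}$, where $\mu=\min\{k,n-1\}$;
\item[(ii)] if $k\geq2$, then $\kappa_C(\delta)\lesssim\delta^{-(k-1)/2}$, and this order is attained when $C$ is a $k$-dimensional Euclidean ball.
\end{enumerate}
\end{proposition}

\begin{corollary}\label{cor}
Let $n\geq 2$ and $L(r)=\log(e/r)$. For the sets $C$ below, the assertions of Theorem~A are equivalent to the condition in the second column. In particular, the growth $f(x)\geq\exp(-d(x,C)^{-\alpha})$ near $C$, with $\alpha>0$, forces the K\L-inequality in $\mathcal F(C)$ exactly for the exponents in the third column.
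\[
\renewcommand{\arraystretch}{2.4}
\begin{array}{l|l|l}
\text{a polytope of dimension }k &
\displaystyle\int_0^1\frac{\omega(r)\,\big[\log(e+1/\omega(r))\big]^{2\mu/(n+1)}}{r\,L(r)^{2/(n+1)}}\,dr<\infty & \alpha<\dfrac{n+1}{n-1}\\
\text{a two-dimensional disc} &
\displaystyle\int_0^1\frac{\omega(r)^{n/(n+1)}}{r\,L(r)^{2/(n+1)}}\,dr<\infty & \alpha<\dfrac{n}{n-1}\\
\text{a ball of dimension }\geq3 &
\displaystyle\int_0^1\frac{\omega(r)}{r}\,dr<\infty & \alpha<1
\end{array}
\]
Here $\mu=\min\{k,n-1\}$. The conditions of the second row are sufficient for every two-dimensional~$C$.
\end{corollary}

For instance, let $f$ be convex on $\R^2$ with $f(0)=0$ and $f(x)\geq\exp(-\|x\|^{-\alpha})$ near $0$. If $\alpha<3$, then $f$ satisfies the K\L-inequality. For $\alpha=3$ there is a $\mathcal C^1$ counterexample.

\section{Proofs}\label{sec:proofs}

We prove Theorem~B first and deduce Theorem~A from it.

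\subsection{Auxiliary results}

The function $\Lambda=\Lambda_C$ is nondecreasing in both variables, and
\begin{equation}\label{eq:Lambda}
\delta\leq\Lambda(\delta,N)\leq N\delta,\qquad \Lambda(\delta,2N)\leq2\Lambda(\delta,N),\qquad
\Lambda(\theta\delta,N)\geq\theta\Lambda(\delta,N)\quad(0\le\theta\leq1).
\end{equation}
For the last inequality, replace each $K_j$ by $(1-\theta)C+\theta K_j$.

\begin{lemma}[disjoint caps]\label{lem:caps}
Let $y_1,\dots,y_m\in\R^k$, let $v_1,\dots,v_m$ be unit vectors and let $\eta_i\in(0,1]$. Suppose that $\ip{v_i}{y_i-y_j}\geq\eta_i$ for $i<j$. Then the sets
\[
D_i=\{x\in y_i+B:\ \ip{v_i}{x-y_i}>1-\eta_i\}
\]
are pairwise disjoint, and $\vol D_i\geq c_k\,\eta_i^{(k+1)/2}$ with $c_k>0$ depending only on $k$.
\end{lemma}

\begin{proof}
If $j>i$ and $x\in y_j+B$, then $\ip{v_i}{x-y_i}\leq1-\eta_i$, so $x\notin D_i$. The closure of $D_i$ contains a cone of height $\eta_i$ and base radius $\sqrt{\eta_i}$.
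\end{proof}

In the rest of this subsection and in the next one, $\delta>0$ is fixed. If $x\in\operatorname{int}Q$ and $t=\|y-x\|_x<1$, then
\begin{equation}\label{eq:mac}
(1-t)M(x)\subset M(y)\subset(1+t)M(x).
\end{equation}
The first inclusion holds because $y+(1-t)M(x)\subset x+M(x)\subset Q$. For the second, assume $t>0$ and put $x'=x-(y-x)/t\in Q$. If $v\in M(y)$, then $x\pm\frac{v}{1+t}=\frac{(y\pm v)+tx'}{1+t}\in Q$.

Write $R(z)=z+\frac15M(z)$. Fix a maximal set $Z\subset W$ for which the regions $R(z)$, $z\in Z$, are pairwise disjoint. It is finite, since each region contains a ball of radius $\delta/5$.

\begin{lemma}[packing and covering]\label{lem:net}
Every $x\in W$ can be assigned a point $z\in Z$ such that $x\in z+\frac12M(z)$ and $M(z)\subset\frac32M(x)$. Moreover,
\[
21^{-n}\,|Z|\leq\kappa_C(\delta)\leq|Z| .
\]
\end{lemma}

\begin{proof}
By maximality, $R(x)$ meets some $R(z)$. Applying \eqref{eq:mac} at a common point gives $M(x)\subset\frac32M(z)$ and $M(z)\subset\frac32M(x)$. Hence $x-z\in\frac15M(x)+\frac15M(z)\subset\frac12M(z)$. The points assigned to $z$ contribute at most $(3/4)^n$ to $\kappa_C(\delta)$, which proves the upper bound.

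For the lower bound, move $z\in Z$ by $\delta/10$ along the line through $z$ and its projection on $C$, to a point $z'$ with $0.6\,\delta\leq d(z',C)\leq0.9\,\delta$. The convex function $d(\cdot,C)$ takes values in $[0,2\delta]$ on the set $z'+M(z')$, which is symmetric about $z'$. It therefore differs from $d(z',C)$ by at most $\delta/10$ on $U=z'+\frac1{20}M(z')$. Thus $U\subset W$. Since $\|z'-z\|_z\leq\frac1{10}$, \eqref{eq:mac} gives $U\subset R(z)$. It also gives $M(x)\subset\frac{21}{20}M(z')$ for $x\in U$. So each of the disjoint sets $U$ contributes at least $21^{-n}$.
\end{proof}

\begin{lemma}[an affine majorant of the local norm]\label{lem:g}
For each $z\in\operatorname{int}Q$ there is an affine function $g_z$ with $g_z(z)=1$ and
\[
\max\{1,\|y-z\|_z\}\leq(n+1)\,g_z(y)\qquad\text{for all }y\in Q .
\]
\end{lemma}

\begin{proof}
Let $P$ be the set of affine functions $g$ with $g(z)=1$ and $g\geq0$ on $Q$. It is an affine copy of the polar body of $Q-z$. By the bipolar theorem, $\|y-z\|_z=\max_{g\in P}|g(y)-1|$.

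Let $g_z$ be the centroid of $P$. Minkowski's classical inclusion for the centroid of an $n$-dimensional convex body says that $g_z-\frac1n(g-g_z)\in P$ for all $g\in P$. Evaluating at $y\in Q$ gives $0\le g(y)\leq(n+1)g_z(y)$. This applies in particular to the constant function $1\in P$. It remains to note that $|g(y)-1|\leq\max\{g(y),1\}$.
\end{proof}

By John's theorem, for each $z\in Z$ there is a linear map $T_z$ with
\begin{equation}\label{eq:john}
B\subset T_zM(z)\subset\sqrt n\,B .
\end{equation}

\subsection{Proof of Theorem B}

\noindent\textbf{Upper bound.} Take an admissible chain and replace each $K_j$ by $\frac12K_j+\frac12(C+\delta B)$. This halves the length. The new sets, still called $K_j$, lie between $C+\frac\delta2B$ and $C+\delta B$.

Put $d_j=\dist(K_{j-1},K_j)$ and ignore the indices with $d_j=0$. Let $x_j\in K_{j-1}$ be a point farthest from $K_j$. Then $x_j\in W$, and there is a unit vector $u_j$ such that
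\[
\ip{u_j}{x_j-y}\geq d_j\qquad\text{for all }y\in K_j\supset C\cup\{x_l:l>j\}.
\]
For $v\in M(x_j)$ we have $\ip{u_j}{v}\leq H_Q(u_j)-\ip{u_j}{x_j}\leq2\delta$.

Fix $z\in Z$ and consider the indices $j$ for which Lemma~\ref{lem:net} assigns $x_j$ to $z$. For them $\ip{u_j}{\cdot}\leq3\delta$ on $M(z)$, so $\|(T_z^{-1})^*u_j\|\leq3\delta$ by \eqref{eq:john}. Let $v_j$ be the unit vector in the direction of $(T_z^{-1})^*u_j$. The points $y_j=T_z(x_j-z)$ lie in $\sqrt nB$ and satisfy the hypothesis of Lemma~\ref{lem:caps} with $\eta_j=d_j/(3\delta)$. The resulting caps lie in $(\sqrt n+1)B$. So the sum of $(d_j/\delta)^{(n+1)/2}$ over these indices is $\lesssim1$. Summing over $z$,
\[
\sum_{j=1}^N(d_j/\delta)^{\frac{n+1}2}\lesssim|Z|\lesssim\kappa_C(\delta).
\]
H\"older's inequality gives $\sum_j d_j\lesssim\delta N(\kappa_C(\delta)/N)^{2/(n+1)}$. Together with $\sum_jd_j\leq N\delta$, this is the upper bound.

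\medskip
\noindent\textbf{Lower bound.} Call a finite sequence $(x_i)$ \emph{$\eta$-exposed} if there are unit vectors $u_i$ with
\[
\ip{u_i}{x_i-y}\geq\eta\qquad\text{for all }y\in C\cup\{x_j:j>i\}.
\]
This property passes to subsequences.

\begin{proposition}[long exposed sequences]\label{prop:exposed}
There are a constant $\vartheta\in(0,1)$, depending only on $n$, and a positive integer $m\gtrsim\kappa_C(\delta)$ with the following property. For every integer $q\geq1$, the set $Q$ contains a $(\vartheta\delta/q^2)$-exposed sequence of $mq^{n+1}$ points.
\end{proposition}

\begin{proof}
\emph{Step 1: ordering the regions.} Select a point $z\in Z$ with $\vol M(z)$ minimal. Delete from $Z$ all points $z'$ with $g_z(z')<18$, which includes $z$ itself. Repeat with the remaining points until none is left.

Since $g_z\geq0$ on $z'+M(z')$, we have
\begin{equation}\label{eq:harnack}
\tfrac45\,g_z(z')\leq g_z\leq\tfrac65\,g_z(z')\qquad\text{on }R(z').
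\end{equation}
If $z'$ is deleted when $z$ is selected, then $g_z\leq22$ on $R(z')$. Lemma~\ref{lem:g} then gives $R(z')\subset z+22(n+1)M(z)$. These regions are disjoint, and each has volume at least $5^{-n}\vol M(z)$. So a round deletes at most $(110(n+1))^n$ points.

The selected points $z_1,\dots,z_m$ therefore number $m\gtrsim|Z|\geq\kappa_C(\delta)$. By \eqref{eq:harnack}, $g_{z_i}\geq14$ on $R(z_j)$ whenever $j>i$.

\smallskip
\emph{Step 2: separating a region from what follows it.} Fix $z=z_i$ and let $F=C\cup\bigcup_{j>i}R(z_j)$. Let $u$ be the unit vector pointing to $z$ from its projection on $C$. Define affine functions
\[
a(y)=\frac{H_Q(u)-\ip{u}{y}}{\delta},\qquad b=a+\tfrac14g_z .
\]
Then $a\geq0$ on $Q$, $a\geq2$ on $C$, and $a(z)=2-d(z,C)/\delta\leq\frac32$. Hence $b(z)\leq\frac74$. Each $y\in F$ satisfies $a(y)\geq2$ or $g_z(y)\geq14$. In both cases
\begin{equation}\label{eq:b}
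b(y)-b(z)\geq\tfrac18\,g_z(y)\geq\frac{\max\{1,\|y-z\|_z\}}{8(n+1)} .
\end{equation}

Use the coordinates $Y=T_z(y-z)$. As $b\geq0$ on $z+M(z)$, the gradient of $b$ in these coordinates has norm at most $b(z)<2$. It is nonzero by \eqref{eq:b}. After composing $T_z$ with an orthogonal map, we may assume that it is a negative multiple of the last basis vector. Since $\|Y\|\leq\sqrt n\,\|y-z\|_z$, inequality \eqref{eq:b} yields
\begin{equation}\label{eq:cone}
Y_n\leq-c\max\{1,\|Y\|\}\quad\text{for all }y\in F,\qquad\text{where }c=\frac1{16(n+1)\sqrt n}.
\end{equation}

\smallskip
\emph{Step 3: layers of paraboloids.} Let $\varepsilon=c/(4\sqrt n)$. For $\xi\in\{0,\frac1q,\dots,\frac{q-1}q\}^{n-1}$ and $\lambda\in\{0,\frac1{q^2},\dots,\frac{q^2-1}{q^2}\}$, put
\[
X_{\xi,\lambda}=\big(\varepsilon\xi,\ -\varepsilon^2(\|\xi\|^2+\lambda)\big),\qquad v_\xi=(2\varepsilon\xi,\,1).
\]
These $q^{n+1}$ points have norm at most $\varepsilon\sqrt n+\varepsilon^2n<\frac15$, so they represent points of $R(z)$. List them in order of nondecreasing $\lambda$. If $(\xi',\lambda')$ comes after $(\xi,\lambda)$, then
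\[
\ip{v_\xi}{X_{\xi,\lambda}-X_{\xi',\lambda'}}=\varepsilon^2\big(\|\xi-\xi'\|^2+\lambda'-\lambda\big)\geq\varepsilon^2/q^2 .
\]
If $Y$ represents a point of $F$, then \eqref{eq:cone} gives $\ip{v_\xi}{Y}\leq\frac c2\|Y\|+Y_n\leq-\frac c2$. Also $\ip{v_\xi}{X_{\xi,\lambda}}\geq-\varepsilon^2$. Hence
\[
\ip{v_\xi}{X_{\xi,\lambda}-Y}\geq\tfrac c2-\varepsilon^2\geq\varepsilon^2/q^2 .
\]
Finally, $\|v_\xi\|\leq2$ and $\delta B\subset M(z)$, so the functional $x\mapsto\ip{v_\xi}{T_zx}$ has Euclidean norm at most $2\sqrt n/\delta$. Concatenating the lists for $z_1,\dots,z_m$ gives the required sequence, with $\vartheta=\varepsilon^2/(2\sqrt n)$.
\end{proof}

Given $N$, take $q=\lceil(N/m)^{1/(n+1)}\rceil$, so that $q\leq2\max\{1,N/m\}^{1/(n+1)}$. Keep the first $N$ points $x_1,\dots,x_N$ of the sequence. The sets $K_j=\conv(C\cup\{x_l:j<l\le N\})$, $0\leq j\leq N$, form a chain between $Q$ and $C$ whose steps are all at least $\vartheta\delta/q^2$. By \eqref{eq:Lambda},
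\[
\Lambda(\delta,N)\geq\tfrac12\Lambda(2\delta,N)\geq\frac{\vartheta\delta N}{2q^2}\gtrsim\delta N\min\Big\{1,\frac{\kappa_C(\delta)}N\Big\}^{\frac2{n+1}} .
\]
This proves Theorem~B.\hfill$\Box$

\subsection{Proof of Theorem A}

For $i\geq0$ put $r_i=2^{-2^i}$ and $\delta_i=\omega(r_i)$. We first show that
\begin{equation}\label{eq:sum}
I_C(\omega)\ \asymp\ \sum_{i\geq0}\Lambda(\delta_i,2^i).
\end{equation}
On $[r_{i+1},r_i]$ we have $\log(e/r)\asymp2^i$. By Theorem~B, the integrand of $I_C(\omega)$ is there comparable to $\Lambda(\omega(r),2^i)/(2^ir)$. The integral of $1/r$ over this interval is $2^i\log2$. So, by \eqref{eq:Lambda}, the contribution of the interval is $\lesssim\Lambda(\delta_i,2^i)$ and $\gtrsim\Lambda(\delta_{i+1},2^{i+1})$. The contribution of $[\frac12,1]$ is comparable to $\delta_0=\Lambda(\delta_0,1)$. This proves \eqref{eq:sum}.

The implications b)$\Rightarrow$d) and c)$\Rightarrow$d) follow from Lemma~\ref{lem:talweg} and from (T)$\Rightarrow$(G).

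\medskip
\noindent\textbf{a)$\Rightarrow$b), c), and the upper bound in \eqref{eq:quant}.} First let $f$ be as in \eqref{eq:quant}. The sets $K(2^{-j})$ with $2^i\leq j\leq2^{i+1}$ form a chain between $C+\delta_iB$ and $C$. By \eqref{eq:dyadic} and \eqref{eq:sum},
\[
\int_0^1\tau\leq2\sum_{j\geq1}E(2^{-j})\leq2\sum_{i\geq0}\Lambda(\delta_i,2^i)\lesssim I_C(\omega).
\]

Now assume a), and let $S$ be any convex-graph process satisfying (G). Choose a small dyadic number $\rho$. By concavity, the slopes of $h(\cdot,u)$ on $[0,\rho]$ are bounded below by some $-\lambda\leq0$, uniformly in $\|u\|=1$. Hence $\widetilde K(r)=K(r)+\lambda rB$ increases with $r\in[0,\rho]$. Moreover,
\[
C\subset\widetilde K(r)\subset C+A\,\omega(r)B,\qquad E(r)\leq\dist\big(\widetilde K(r),\widetilde K(r/2)\big),
\]
where $A=1+\lambda/\omega(1)$. For large $i$, the sum of $E(2^{-j})$ over $2^i\leq j<2^{i+1}$ is thus at most $\Lambda(A\delta_i,2^i)\leq A\Lambda(\delta_i,2^i)$. By \eqref{eq:sum} and Lemma~\ref{lem:talweg}, $S$ is desingularizable. This gives both b) and c).

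\medskip
\noindent\textbf{d)$\Rightarrow$a), and the lower bound in \eqref{eq:quant}.} For an arbitrary modulus we construct a finite function $f\in\mathcal F(C)$ with the following properties: (G) and (T) hold for all $r\leq1$; $\int_0^1\tau\gtrsim I_C(\omega)$; and $f$ is of class $\mathcal C^1$ if $I_C(\omega)=\infty$. By Lemma~\ref{lem:talweg}, this finishes the proof.

\smallskip
\emph{Step 1: an infinite chain.} Put $G_i=\Lambda(\delta_i,2^i)/\delta_i$ and $\varepsilon_i=\delta_i-\delta_{i+1}$. For $i\leq l$, \eqref{eq:Lambda} and Theorem~B give
\[
G_i\leq\frac{\Lambda(\delta_l,2^i)}{\delta_l}\lesssim2^{-(l-i)\frac{n-1}{n+1}}\,G_l .
\]
As $n\geq2$, it follows that $\sum_{i\leq l}G_i\lesssim G_l$. The first two terms of the series in \eqref{eq:sum} add up to at most $\delta_0+2\delta_1\leq16\,\delta_2\le16\,\delta_2G_2$. Using $\delta_i=\sum_{l\geq i}\varepsilon_l$, we obtain
\begin{equation}\label{eq:abel}
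I_C(\omega)\lesssim\sum_{i\geq2}\delta_iG_i=\sum_{l\geq2}\varepsilon_l\sum_{i=2}^lG_i\lesssim\sum_{l\geq2}\varepsilon_lG_l .
\end{equation}

By \eqref{eq:Lambda}, $\Lambda(\varepsilon_l,2^{l-2})\geq\varepsilon_lG_l/4$. For each $l\geq2$ choose a chain with $2^{l-2}$ steps between $C+\varepsilon_lB$ and $C$, of length at least $\varepsilon_lG_l/5$. We may assume that it starts at $C+\varepsilon_lB$ and ends at $C$, since this can only increase its length. Add $\delta_{l+1}B$ to all its members. The length is unchanged, and the chain now runs from $C+\delta_lB$ to $C+\delta_{l+1}B$.

Label its members $K_j$, $2^{l-2}\leq j\leq2^{l-1}$. The labels agree where two blocks meet. We obtain a decreasing sequence $(K_j)_{j\geq1}$ converging to $C$, and by \eqref{eq:abel}
\begin{equation}\label{eq:long}
\sum_{j\geq1}\dist(K_j,K_{j+1})\gtrsim I_C(\omega).
\end{equation}

\smallskip
\emph{Step 2: averaging the chain.} Let $\Delta_j=H_{K_j}-H_{K_{j+1}}\geq0$, $\chi(s)=s/(1+s)$ and $\theta=1/(6\beta_n)$. For $r\geq0$ define
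\begin{equation}\label{eq:h}
h(r,u)=H_C(u)+\theta\Big(\omega(1)\,r\|u\|+\sum_{j\geq1}\chi(2^jr)\,\Delta_j(u)\Big).
\end{equation}
The series $\sum_j\Delta_j(u)$ converges, $0\le\chi\le1$, and $0\le2^j\chi'(2^jr)\leq1/r$. Hence $h(\cdot,u)$ is continuous, concave and nondecreasing on $[0,\infty)$, and differentiable on $(0,\infty)$.

For $r>0$, put $w_1(r)=\chi(2r)$ and $w_j(r)=\chi(2^jr)-\chi(2^{j-1}r)$ for $j\geq2$. These weights are positive and sum to $1$. Summation by parts shows that $h(r,\cdot)$ is the support function of
\begin{equation}\label{eq:K}
K(r)=(1-\theta)C+\theta\Big(\omega(1)\,rB+\sum_{j\geq1}w_j(r)K_j\Big).
\end{equation}
Set $K(0)=C$. The set $\{(x,r):r\geq0,\ \ip{u}{x}\leq h(r,u)\text{ for all }u\}$ is closed and convex. It is the epigraph of a function $f\in\mathcal F(C)$ with $[f\leq r]=K(r)$. This function is finite because the sets $K(r)$ exhaust $\R^n$.

\smallskip
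\emph{Step 3: the talweg.} Since $\chi(2)-\chi(1)=\frac16$, formula \eqref{eq:h} gives $h(2^{1-j},u)-h(2^{-j},u)\geq\frac\theta6\Delta_j(u)$. Thus $E(2^{1-j})\geq\frac\theta6\dist(K_j,K_{j+1})$. By \eqref{eq:dyadic} and \eqref{eq:long}, $\int_0^1\tau\gtrsim I_C(\omega)$.

\smallskip
\emph{Step 4: growth and tail control.} Let $0<r\leq1$. Denote by $\pi_l$ the sum of the weights $w_j(r)$ over $2^{l-2}\leq j<2^{l-1}$. Then $\sum_l\pi_l=1$ and $\pi_l\leq\chi(r/r_{l-1})\leq r/r_{l-1}$. By \eqref{eq:K},
\[
\ex(K(r),C)\leq\theta\Big(\omega(1)\,r+\sum_{l\geq2}\pi_l\delta_l\Big).
\]
We have $\omega(1)r\leq\omega(r)$. The indices with $r_l\leq r$ contribute at most $\omega(r)$ to the sum. If $r_l>r$, then $\delta_l\leq\omega(r)r_l/r$, so
\[
\pi_l\delta_l\leq\omega(r)\,r_l/r_{l-1}=\omega(r)\,r_{l-1}.
\]
As $\sum_{l\geq2}r_{l-1}<1$, we conclude that $\ex(K(r),C)\leq3\theta\,\omega(r)$. In particular (G) holds.

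Let $\gamma$ be an orbit of $S_f$ on $[-r,0)$. The sets $S_f(t)$ are convex and decreasing. So for $y\in S_f(t_3)$, the function $\|\gamma(t)-y\|$ is nonincreasing for $t\leq t_3$. Taking $y=\gamma(t_3)$ shows that $\gamma$ is self-contracted. Taking for $y$ the projection of $\gamma(-r)$ on $C$ shows that $\operatorname{diam}(\gamma)\leq6\theta\,\omega(r)$. By \eqref{eq:self}, $\ell(\gamma)\leq\omega(r)$, which is (T).

\smallskip
\emph{Step 5: smoothness.} A finite convex function is $\mathcal C^1$ if it has exactly one subgradient at each point. Let $p\in\partial f(x)$ and $r=f(x)$, so that \eqref{eq:normal} holds for $(1,p)$.

Suppose that $r>0$. Then $p\neq0$, and $u=p/\|p\|$ is an outer normal to $K(r)$ at $x$. By \eqref{eq:K}, $K(r)$ has a ball as a Minkowski summand, so $u$ is determined by $x$. By \eqref{eq:normal}, $\|p\|\,\partial_rh(r,u)=1$. Hence $p$ is unique.

Suppose that $r=0$ and $I_C(\omega)=\infty$. For a unit vector $u$, the sum of $\Delta_j(u)$ over $2^{l-2}\leq j<2^{l-1}$ equals $\varepsilon_l$. For these indices $2^j\geq2^{l-1}\geq G_l/2$. By monotone convergence and \eqref{eq:abel},
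\[
\lim_{s\downarrow0}\frac{h(s,u)-H_C(u)}{s}\geq\theta\sum_{j\geq1}2^j\Delta_j(u)\geq\frac\theta2\sum_{l\geq2}\varepsilon_lG_l=\infty .
\]
On the other hand, \eqref{eq:normal} gives $h(s,p)\leq H_C(p)+s$ for all $s>0$. Therefore $p=0$. This proves Theorem~A.\hfill$\Box$

\subsection{Proof of the explicit tests}

In this subsection constants may depend on $C$, and $\delta$ is small.

\begin{proof}[Proof of Proposition~\ref{prop:kappa}]
(i). Write $C=\{x:\ip{a_j}{x}\leq b_j\text{ for all }j\}$ with finitely many unit vectors $a_j$. For $x\in W$, let $\bar x$ be its projection on $C$, and put
\[
s_j=|b_j-\ip{a_j}{x}|+\delta,\qquad P(x)=\{v:|\ip{a_j}{v}|\leq s_j\text{ for all }j\}.
\]
Clearly $M(x)\subset2P(x)$. Conversely, if $v\in cP(x)$ with $0<c\leq1$, then $\bar x\pm v$ violates each constraint by at most $2c\delta$. By Hoffman's error bound \cite{H}, the distance to $C$ is at most a constant times the largest violation. So for a small constant $c$ we have $d(\bar x\pm v,C)\leq\delta$, and hence $cP(x)\subset M(x)$.

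Go through the $a_j$ in order of increasing $s_j$, keeping each vector that is independent of those already kept. This produces a basis, indexed by a set $J(x)$. Every $a_j$ is a combination, with bounded coefficients, of kept vectors $a_i$ with $s_i\leq s_j$. Therefore
\[
\vol M(x)\asymp\prod_{j\in J(x)}s_j,\qquad\text{while}\quad \vol M(x)\lesssim\prod_{j\in J}s_j\quad\text{for every basis }(a_j)_{j\in J}.
\]

The point $\bar x$ lies in a face of dimension at most $\mu$. The constraints active at $\bar x$ thus have rank at least $n-\mu$, and they satisfy $s_j\leq2\delta$. So at least $n-\mu$ indices of $J(x)$ satisfy $s_j\leq2\delta$. Split $W$ into a bounded number of parts according to $J(x)$ and these $n-\mu$ indices. On each part, integrate in the coordinates $b_j-\ip{a_j}{x}$, $j\in J(x)$. Then $n-\mu$ coordinates contribute $O(1)$ each, and the others contribute $O(\log\frac1\delta)$ each. This is the upper bound.

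For the lower bound we may assume $\mu\geq1$. Choose faces $F_0\subset\dots\subset F_\mu$ of $C$ with $\dim F_i=i$, and points $p_i$ in their relative interiors. The normal cone $N_C(p_\mu)$ has dimension $n-\mu$ and is orthogonal to $F_\mu$. The points
\[
x=p_0+\sum_{i=1}^\mu t_i(p_i-p_0)+w,\qquad \tfrac1\mu\geq t_1\geq\dots\geq t_\mu\geq\delta,\quad w\in N_C(p_\mu),\quad\tfrac\delta2\leq\|w\|\leq\delta,
\]
belong to $W$. The constraints active on $F_\mu$ have rank $n-\mu$ and satisfy $s_j\leq2\delta$. Those active on $F_{i-1}$ have rank $n-i+1$ and satisfy $s_j\lesssim t_i$. Extending a basis one face at a time gives $\vol M(x)\lesssim\delta^{n-\mu}t_1\cdots t_\mu$. Integration in $(t,w)$ yields $\kappa_C(\delta)\gtrsim(\log\frac1\delta)^\mu$.

\smallskip
(ii). Assume $C\subset\R^k\times\{0\}$. Proposition~\ref{prop:exposed} with $q=1$ gives a $\vartheta\delta$-exposed sequence of $m\gtrsim\kappa_C(\delta)$ points of $Q$. Write its points and unit vectors as $(y_i,y_i')$ and $(v_i,v_i')$ in $\R^k\times\R^{n-k}$. Since $\|y_i'\|\leq2\delta$, the indices split into $O(1)$ classes, in each of which the $y_i'$ are within $\vartheta\delta/2$ of one another. Inside a class,
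\[
\ip{v_i}{y_i-y_j}\geq\vartheta\delta/2\quad(i<j),\qquad \ip{v_i}{y_i}\geq H_C(v_i)-2\delta .
\]
Discard the last index of the class. The first inequality then gives $\delta\leq\delta/\|v_i\|\lesssim1$.

For $t=\delta,2\delta,4\delta,\dots$, group the indices with $t\leq\delta/\|v_i\|<2t$. Apply Lemma~\ref{lem:caps} in $\R^k$ to one group, with the vectors $v_i/\|v_i\|$ and $\eta_i=\min\{1,\vartheta t/2\}\asymp t$. By the second inequality, and since $d(y_i,C)\le2\delta$, the caps lie in
\[
\{x\in\R^k:\ 1-5t\leq d(x,C)\leq1+2t\}.
\]
This set has volume $O(t)$ by Steiner's formula. So the group has $O(t^{-(k-1)/2})$ members. Summing over $t$ gives $m\lesssim\delta^{-(k-1)/2}$, because $k\geq2$.

Now let $C$ be a $k$-dimensional ball. By scaling we may take it to be the unit ball of $\R^k$. Choose $N\asymp\delta^{-(k-1)/2}$ unit vectors $u_i\in\R^k$ at mutual distance at least $2\sqrt\delta$. The points $(1+\delta)u_i$ form a $\delta$-exposed sequence in $C+\delta B$. Hence $\Lambda(\delta,N)=N\delta$, and Theorem~B forces $\kappa_C(\delta)\gtrsim N$.
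\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
For the first two rows, and for every two-dimensional $C$, we have $\kappa_C(\delta)\lesssim\delta^{-1/2}$. Replace the minimum in $I_C(\omega)$ by its second argument. This changes the integrand only where $\kappa_C(\omega(r))>L(r)$. For small $r$ in this set we have $\omega(r)\lesssim L(r)^{-2}$, so the new integrand is $O(1/(rL(r)^2))$, which is integrable. The replacement therefore does not affect convergence, and Proposition~\ref{prop:kappa} gives the stated conditions.

For the third row, \eqref{eq:dini} clearly implies $I_C(\omega)<\infty$. Conversely, suppose that $I_C(\omega)<\infty$ and put $a_i=2^i\delta_i$. Since $\kappa_C(\delta)\gtrsim1/\delta$, Theorem~B and \eqref{eq:sum} show that
\[
\sum_i a_i\min\{1,1/a_i\}^{\frac2{n+1}}<\infty .
\]
Each term with $a_i\geq1$ is at least $1$, so there are finitely many such terms. Thus $\sum_ia_i<\infty$. As $\int_{r_{i+1}}^{r_i}\omega(r)\,dr/r\leq a_i$, condition \eqref{eq:dini} follows.

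The third column is obtained by taking a modulus equal to $(\log\frac1r)^{-1/\alpha}$ near $0$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AFM} S. Arya, G. D. da Fonseca, D. M. Mount, On the combinatorial complexity of approximating polytopes, \emph{Discrete Comput. Geom.} 58 (2017), 849--870.

\bibitem{BL} I. B\'ar\'any, D. G. Larman, Convex bodies, economic cap coverings, random polytopes, \emph{Mathematika} 35 (1988), 274--291.

\bibitem{BDLM} J. Bolte, A. Daniilidis, O. Ley, L. Mazet, Characterizations of \L ojasiewicz inequalities: subgradient flows, talweg, convexity, \emph{Trans. Amer. Math. Soc.} 362 (2010), 3319--3363; arXiv:0802.0826.

\bibitem{BNPS} J. Bolte, T. P. Nguyen, J. Peypouquet, B. W. Suter, From error bounds to the complexity of first-order descent methods for convex functions, \emph{Math. Program.} 165 (2017), 471--507.

\bibitem{BP} J. Bolte, E. Pauwels, Curiosities and counterexamples in smooth convex optimization, \emph{Math. Program.} 195 (2022), 553--603.

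\bibitem{DDDL} A. Daniilidis, G. David, E. Durand-Cartagena, A. Lemenant, Rectifiability of self-contracted curves in the Euclidean space and applications, \emph{J. Geom. Anal.} 25 (2015), 1211--1239.

\bibitem{DD} A. Daniilidis, D. Drusvyatskiy, Sweeping by a tame process, \emph{Ann. Inst. Fourier} 67 (2017); arXiv:1412.8581.

\bibitem{DT} A. Daniilidis, S. Tapia-Garc\'ia, Desingularization of the sweeping process mapping, arXiv preprint, October 2021.

\bibitem{Du} R. M. Dudley, Metric entropy of some classes of sets with differentiable boundaries, \emph{J. Approx. Theory} 10 (1974), 227--236.

\bibitem{ELR} G. Ewald, D. G. Larman, C. A. Rogers, The directions of the line segments and of the $r$-dimensional balls on the boundary of a convex body in Euclidean space, \emph{Mathematika} 17 (1970), 1--20.

\bibitem{H} A. J. Hoffman, On approximate solutions of systems of linear inequalities, \emph{J. Res. Nat. Bur. Standards} 49 (1952), 263--265.

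\bibitem{K} K. Kurdyka, On gradients of functions definable in o-minimal structures, \emph{Ann. Inst. Fourier} 48 (1998), 769--783.

\bibitem{Mac} A. M. Macbeath, A theorem on non-homogeneous lattices, \emph{Ann. of Math.} 56 (1952), 269--293.

\bibitem{MP} P. Manselli, C. Pucci, Maximum length of steepest descent curves for quasi-convex functions, \emph{Geom. Dedicata} 38 (1991), 211--227.

\bibitem{M} J.-J. Moreau, Evolution problem associated with a moving convex set in a Hilbert space, \emph{J. Differential Equations} 26 (1977), 347--374.

\end{thebibliography}

\end{document}
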